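# Optimal learning dynamics in noisy spin-glass bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical mechanics provides exact optimal learning curves for supervised problems. We obtain one for a non-convex reinforcement learning problem, in which the learner chooses its own data. A team of $N$ agents with $K$ actions each shares a reward. Its mean is a Gaussian mean-field spin glass with interactions of bounded order, and it is observed through Gaussian noise of variance $\sigma^2\gg1/N$. We consider $T\sigma^2N^2$ episodes, with $K$ and $T$ fixed and $N\to\infty$. We prove that the best expected cumulative or final reward, over all algorithms, converges to the value of a control problem for one agent in a self-consistent Gaussian field. The optimum is approached by agents that never communicate, each choosing its policy as a function of its own past policy-gradient estimates. When $K$ and $T$ are then taken large, we compute the optimum to leading order and attain it by freezing the agents gradually.

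## Introduction

A central achievement of statistical mechanics in machine learning is the exact learning curve. For perceptrons and generalized linear models with random data, one can compute the best performance that any algorithm extracts from a given number of examples [1,2]. In those problems the examples are given in advance. In reinforcement learning the algorithm selects them, and it pays for exploration with lost reward.

Fabbricatore and Palyulin [3] proposed a route from reinforcement learning to disordered systems. They described policy gradient by a drift-diffusion equation and identified the return of a many-component bandit with the energy of a spin glass. They then argued that scheduling the learning rate amounts to annealing. Statistical physics has since been applied to particular learning rules and landscapes [4,5], and policy gradient has been used to optimize Ising energies from noisy measurements [6]. This picture raises a basic question. What is the best that learning can do in such a landscape, and are policy gradients enough to achieve it?

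Two bodies of work come close. Bandit theory gives regret bounds for Gaussian-process and polynomial rewards, up to constant or logarithmic factors [7–9]. It also gives sharp limits when the number of arms is fixed [10,11]. Spin-glass optimization gives exact energies for algorithms with exact access to the Hamiltonian and its derivatives [12–14], and matching limits for algorithms that are Lipschitz in the couplings [15]. See [16] for a survey. Neither determines the reward that can be collected from a given number of noisy episodes.

Here we answer the question for Gaussian landscapes with interactions of bounded order, when the reward noise exceeds the typical spread of the mean rewards. The best reward over all algorithms is given by a one-agent control problem, and independent agents approach it using only their own gradient estimates. To our knowledge, this is the first exact optimal learning curve for a high-dimensional bandit with a rough reward landscape.

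## The reinforcement learning framework

There are $N$ agents, each with $K\ge2$ actions. We represent the actions by unit vectors $e_1,\dots,e_K\in\mathbb R^d$, $d=K-1$, which are the vertices of a regular simplex $\Delta$ centered at the origin. For $K=2$ they are Ising spins.

The policy $\pi$ of one agent is determined by its mean $m=\sum_a\pi(a)e_a\in\Delta$. In the softmax parametrization $\pi(a)\propto\exp\langle\theta,e_a\rangle$ we have $\nabla_\theta\ln\pi(a)=e_a-m$. The Fisher matrix is

$$F(m)=\sum_a\pi(a)(e_a-m)(e_a-m)^{\mathsf T},\qquad \operatorname{Tr}F(m)=1-|m|^2. \tag{1}$$

A joint action $x=(x_1,\dots,x_N)$ has mean reward $H(x)/N$, where

$$H(x)=\sum_{p\ge1}\frac{c_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p\ \mathrm{distinct}}\langle G_{i_1\dots i_p},\,x_{i_1}\otimes\cdots\otimes x_{i_p}\rangle. \tag{2}$$

All entries of the couplings $G$ are independent standard Gaussians. Finitely many $c_p$ are nonzero, and at least one is. We write $\xi(q)=\sum_pc_p^2q^p$.

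Since $H$ is affine in each $x_i$, a product policy with means $m\in\Delta^N$ has return $H(m)/N$. This is the multilinear return of [3]. There the entries of the reward tensor are independent. Here they are built from interactions of bounded order, so that one episode carries information about other joint actions.

In episode $u$ the learner plays $x_u$ and observes

$$R_u=\frac{H(x_u)}N+\sigma\zeta_u, \tag{3}$$

with independent standard Gaussians $\zeta_u$. A *learner* is any measurable rule that chooses $x_u$ from the past rewards and a random seed. It knows the parameters of the model but not $G$. It may coordinate the agents freely and use unlimited computation.

The unit of time is $\nu=\sigma^2N^2$ episodes. We assume $N\sigma^2\to\infty$, which includes every constant $\sigma>0$. After $n=\lfloor T\nu\rfloor$ episodes the learner recommends a final action $x_{n+1}$. Given a continuous weight $w\ge0$ on $[0,T]$ and a number $w_*\ge0$, its score is

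$$\mathcal J_N=\frac1\nu\sum_{u=1}^nw(u/\nu)\,\frac{E\,H(x_u)}N+w_*\frac{E\,H(x_{n+1})}N. \tag{4}$$

The expectation includes the couplings. The choice $w=1/T$, $w_*=0$ gives the *average reward*, and $w=0$, $w_*=1$ gives the *final reward*. Discounting is also covered.

Suppose the agents play a product policy $m$ for a batch of $n'$ episodes, with mean observed reward $\bar R$. The REINFORCE estimate [17] of agent $i$ is

$$\widehat\nabla_i=\frac N{n'}\sum_u(R_u-\bar R)(x_{u,i}-m_i). \tag{5}$$

It estimates $\nabla_{\theta_i}H(m)=F(m_i)\nabla_iH(m)$ from the agent's own actions and the common reward.

## Cavity problem for the one-dimensional K-armed bandit

We first define a problem in which $N$ does not appear. A *strategy* divides $[0,T]$ into $L$ rounds $[t_{k-1},t_k]$ of durations $\lambda_k\ge0$. It has a uniform seed $\omega\in[0,1]$ and measurable rules $f_1,\dots,f_{L+1}$ with values in $\Delta$. In round $k$ a single agent chooses a policy and receives a signal:

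$$m^k=f_k(\omega,y^1,\dots,y^{k-1}),\qquad y^k=\big(\lambda_kF(m^k)\big)^{1/2}h^k+\eta^k. \tag{6}$$

The $\eta^k$ are independent standard Gaussians in $\mathbb R^d$, and $m^{L+1}$ is the final policy. The *cavity fields* $h^1,\dots,h^{L+1}$ are centered, jointly Gaussian and independent of $(\omega,\eta)$. Their covariance is fixed self-consistently:

$$E\,h^k(h^l)^{\mathsf T}=\xi'(q_{kl})I_d,\qquad q_{kl}=E\langle m^k,m^l\rangle. \tag{7}$$

These equations determine a unique law, by induction on $k$. Indeed, $m^k$ depends only on earlier fields, and the matrix $\xi'(q_{kl})$ is positive semidefinite by the Schur product theorem.

The return of round $k$ is $J_k=E\langle m^k,h^k\rangle$. With $w_k=\int_{t_{k-1}}^{t_k}w$ and $w_{L+1}=w_*$, the value of the cavity problem is

$$V=\sup_{\text{strategies}}\ \sum_{k=1}^{L+1}w_kJ_k, \tag{8}$$

where the number of rounds is arbitrary.

Multiplied by $(\lambda_kF)^{1/2}$, the signal has mean $\lambda_kFh^k$ and covariance $\lambda_kF$. These have the form of the selection and genetic-drift terms of [3]. They express the usual conflict between exploration and exploitation, since $F$ vanishes at a pure policy.

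Roughness adds a second conflict through (7). A later field can be predicted only to the extent that the later policy overlaps with the present one. The team must therefore commit in part before it can learn what its remaining choices are worth.

## N-dimensional K-armed bandit

Call a strategy *regular* if its durations are positive and its rules are continuous, with values in a compact subset of the interior of $\Delta$. For $l<k$, define its response and reaction coefficients by

$$\chi_{kl}=E\,\operatorname{div}_{h^l}E[m^k\mid h],\qquad \Omega_{kl}=\xi''(q_{kl})\chi_{kl}.$$

Here $E[m^k\mid h]$ is the mean policy when (6) is run with a fixed field $h$. Appendix I shows that it is Lipschitz in $h$.

A regular strategy defines $N$ *independent learners*. Each agent has a private seed $\omega_i$. During the episodes with $t_{k-1}<u/\nu\le t_k$, agent $i$ samples from $m_i^k=f_k(\omega_i,y_i^1,\dots,y_i^{k-1})$. It then computes its estimate (5) for that batch and sets

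$$y_i^k=\sqrt{\lambda_k}\,F(m_i^k)^{-1/2}\Big[\widehat\nabla_i^k-F(m_i^k)\sum_{l<k}\Omega_{kl}m_i^l\Big]. \tag{9}$$

The sum removes the Onsager reaction of the other agents to the past policies of agent $i$. The final action is sampled from $m^{L+1}$. No agent observes the actions of another.

**Theorem 1.** *Fix $K$, $\xi$, $T$, $w$ and $w_*$. In the model (2)–(4), let $N\to\infty$ with $N\sigma^2\to\infty$.*

*(i) The optimal score converges to the cavity value:*

$$\lim_{N\to\infty}\ \sup_{\text{learners}}\mathcal J_N=V. \tag{10}$$

*(ii) For every regular strategy, the independent learners satisfy $H(m^k)/N\to J_k$ in $L^1$ for each $k$. For every $\varepsilon>0$, some regular strategy, not depending on $N$, gives them a limiting score of at least $V-\varepsilon$.*

Write $V_{\rm av}$ and $V_{\rm fin}$ for the average and final values. By (10), the smallest possible Bayesian regret is $n\,[E\max_xH(x)/N-V_{\rm av}+o(1)]$.

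The proof is in the Supplementary material. Part (ii) uses Gaussian conditioning, as in the analysis of message passing [13,18]. The main work is the upper bound in (i). Reductions to a single site are known for first-order methods [13,19], but a general learner need not use product policies or depend continuously on its observations. We proceed in three stages.

First, we group the episodes into a bounded number of cells whose centroids act as policies. This uses the energy-increment argument of regularity lemmas [20].

Second, we reveal a very noisy copy of every centroid in advance. This expresses the reward through one martingale per agent, and Talagrand's transport inequality [21] bounds the resulting bias. The noisy copies are inspired by stochastic localization [22] and by Gaussian smoothing of multilinear forms [23].

Third, we show that the quadratic variation of a typical agent's martingale is limited by the Fisher matrices of its own policies. The agent of (6) can therefore simulate the entire learner and earn almost the same reward.

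The cavity problem can be solved to leading order when there are many arms and much time.

**Theorem 2.** *Fix $\xi$ and let $\Lambda=\ln\min(K,T)\to\infty$. Then both $V_{\rm av}$ and $V_{\rm fin}$ equal*

$$(1+o(1))\,\sqrt{2\Lambda}\int_0^1\sqrt{\xi'(q)}\,dq. \tag{11}$$

The proof is in Appendix II. In the strategy that attains (11), each agent plays uniformly until a random moment, tests a large set of arms, and freezes on the best one. The frozen fraction rises from zero to one in small steps.

For additive rewards, $\xi(q)=q$, the integral equals one. For $p$-body interactions of the same variance, $\xi(q)=q^p$, it equals $2\sqrt p/(p+1)$. The same integral gives the algorithmic threshold of the continuous random energy model [24]. The strategy resembles the incremental greedy search for submatrices with large average [25].

## Discussion

In the regime studied here, a central planner that correlates all actions and computes the full posterior of the couplings gains nothing, to leading order, over agents that see only their own policy gradients. For many arms and long horizons, a gradual freezing of the team is optimal to leading order among all algorithms. This gives a precise form to the annealing picture of [3].

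The rules $f_k$ may be general functions of past gradients. We do not claim that plain gradient ascent with a learning-rate schedule attains $V$. Formula (8) is the benchmark against which such schedules can be measured, although we have not solved it in closed form for general $K$ and $T$.

The noise assumption ensures that the fluctuations caused by other agents are negligible in (5). When $N\sigma^2$ stays bounded, a planner may profit from subtracting them. That regime remains open, as do environments with changing states.

## Appendix I: Stability of the cavity problem

**Lemma 1.** *(a) Fix $K,\xi,T,L$. Suppose a strategy with $L$ rounds is run in a centered Gaussian field of covariance $\Xi\otimes I_d$. Suppose its overlaps satisfy $|\Xi_{kl}-\xi'(q_{kl})|\le\rho$ for all $k,l$. Then its returns differ from their self-consistent values by an amount that vanishes as $\rho\to0$, uniformly over strategies.*

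*(b) The supremum (8) is unchanged if it is restricted to regular strategies.*

*Proof.* (a) Consider two fixed fields $h,h'$. By the chain rule, the relative entropy between the two laws of $(\omega,y^1,\dots,y^{k-1})$ is at most $\frac T2\sum_{l<k}|h^l-h'^l|^2$. By Pinsker's inequality, the mean of any function of these variables bounded by one is $\sqrt T$-Lipschitz in $(h^1,\dots,h^{k-1})$.

Couple two Gaussian fields by applying the square roots of their covariances to the same standard Gaussian. Then $(q_{jl})_{j,l\le k}$ is a uniformly continuous function of $(\Xi_{jl})_{j,l<k}$, with a modulus independent of the strategy. By induction on $k$, the matrix $\Xi$ is close to the self-consistent covariance. The same coupling applied to $J_k=E\langle E[m^k\mid h],h^k\rangle$ proves (a).

(b) A round of zero duration has zero weight, and its signal can be absorbed into the seed. So we may assume that all durations are positive.

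Take the reference measure under which the $y^k$ are independent standard Gaussians, independent of the seed and the field. The true law has density

$$\exp\sum_k\big(\langle y^k,a^k\rangle-\tfrac12|a^k|^2\big),\qquad a^k=(\lambda_kF(m^k))^{1/2}h^k.$$

Approximate each $f_k$ almost everywhere by continuous rules with values in $(1-1/s)\Delta$, where $s\to\infty$. Suppose the field covariances converge for the first $k-1$ rounds. Under the coupling above, the densities for those rounds converge almost everywhere, and hence in $L^1$ by Scheffé's lemma. Thus the overlaps converge up to round $k$, and the induction continues. The fields have bounded second moments, so the returns converge too. ∎

## Appendix II: Optimal reward for many arms

We prove Theorem 2. Fix an integer $B\ge2$. Constants in this appendix depend only on $B$ and $\xi$.

*Lower bound.* Use $B$ rounds of duration $T/B^2$, followed by one round for the remaining time. The seed selects a uniform $r\in\{1,\dots,B\}$ and a set of $M=\lfloor e^\Lambda/\Lambda\rfloor$ arms. Before round $r$ the agent plays the uniform policy $0$. In round $r$ it plays uniformly on the set, with mean $m$. Afterwards it always plays the arm $A$ of the set that maximizes $\langle e_a-m,y^r\rangle$.

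For $a$ in the set, $\langle m,e_a\rangle=|m|^2\le1/M$. Hence $q_{rl}=(r-1+|m|^2)/B$ for all $l\ge r$. It follows that $h^l-h^r$ is independent of $h^1,\dots,h^r$.

The matrix $F(m)$ is $K/((K-1)M)$ times the projection onto the span of these $e_a-m$. The agent therefore observes this projection of $h^r$ with noise variance $s^2\le B^2/\Lambda$. Put $v_r=\xi'(q_{rr})$, and let $Z_a$ be independent standard Gaussians. Given $r$, for every $l>r$,

$$E\langle e_A,h^l\rangle=\frac{v_r}{\sqrt{v_r+s^2}}\sqrt{\frac K{K-1}}\;E\max_{a\le M}Z_a=\Big(\sqrt{\xi'\big(\tfrac{r-1}B\big)}+o(1)\Big)\sqrt{2\Lambda}.$$

The first $B$ rounds have nonnegative returns and occupy a fraction $1/B$ of the time. Averaging over $r$ and then letting $B\to\infty$ gives the lower bound for both values.

*Upper bound.* It suffices to bound $J_k$ for every strategy and every $k$. Enlarge the seed by an independent uniform variable, and use it to draw an action $A$ from $m^k$. For $0\le l<k$, let $\mathcal F_l$ be generated by the seed and $y^1,\dots,y^l$. Set

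$$\pi_a(l)=P(A=a\mid\mathcal F_l),\qquad \mu_l=E[e_A\mid\mathcal F_l],\qquad \hat h_a(l)=E[\langle e_a,h^k\rangle\mid\mathcal F_l].$$

The numbers $s_l=E|\mu_l|^2$ increase to $s_{k-1}=1$, and $J_k=E\,\hat h_A(k-1)$.

The posterior of the field is Gaussian. So $\hat h_a$ is a martingale started at zero, with conditionally Gaussian increments. Its predictable quadratic variation $Q_a(l)$ is the reduction in the variance of $\langle e_a,h^k\rangle$. For $l\ge1$ we claim

$$Q_a(l)\le\xi'(s_{l-1}),\qquad \sum_aQ_a(l)\le2\xi'(1)^2T. \tag{12}$$

For $j\le l$ we have $q_{kj}=E\langle\mu_{l-1},m^j\rangle$. Applying $\xi'$ entrywise to the Gram matrix of $\mu_{l-1},m^1,\dots,m^l$ gives a positive semidefinite matrix. Thus even exact knowledge of $h^1,\dots,h^l$ reduces the variance by at most $\xi'(s_{l-1})$. This is the first bound.

By the Gaussian conditioning formula, the reduction in the covariance of $h^k$ is at most $\sum_j\xi'(q_{kj})^2\lambda_jF(m^j)$. The second bound follows from (1) and $\sum_ae_ae_a^{\mathsf T}\preceq2I$.

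For $r=1,\dots,B$, let $l_r$ be the first $l$ with $s_l\ge r/B$. Then $Q_a(l_r)\le v:=\xi'(r/B)$. Put $\theta=\sqrt{2\Lambda/v}$. The martingale $\cosh(\theta\hat h_a)e^{-\theta^2Q_a/2}$ has mean one, so at time $l_r$

$$\sum_aE[\cosh(\theta\hat h_a)-1]\le e^{\Lambda}\sum_aE\big[1-e^{-\theta^2Q_a/2}\big]\le e^\Lambda\min\big(K,\theta^2\xi'(1)^2T\big)\le C\Lambda e^{2\Lambda}.$$

Since $\theta\sqrt{2v\Lambda}=2\Lambda$, Jensen's inequality gives

$$E\Big(\max_a\hat h_a(l_r)-\sqrt{2\Lambda\,\xi'(r/B)}\Big)_+\le C. \tag{13}$$

Let $r_*$ be the first $r$ with $\pi_A(l_r)\ge1/B$. It exists because $\pi_A(l_B)=1$. At time $l_r$ at most $B$ arms have probability at least $1/B$, and this set is $\mathcal F_{l_r}$-measurable. Hence $E|\hat h_A(k-1)-\hat h_A(l_{r_*})|\le B^2\sqrt{\xi'(1)}$. Together with (13), this gives

$$J_k\le\sqrt{2\Lambda}\;E\sqrt{\xi'(r_*/B)}+C.$$

Finally, $E\,\pi_A(l)=E\sum_a\pi_a(l)^2\ge s_l$, so $P(r_*\le r)\ge(r-1)/B$. Thus $r_*/B$ is stochastically smaller than $\min(1,U+2/B)$, with $U$ uniform on $[0,1]$. Letting $\Lambda\to\infty$ and then $B\to\infty$ completes the proof. ∎

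---

# Supplementary material

Constants $C$ depend only on $K,\xi,T,w,w_*$. Asymptotic symbols refer to $N\to\infty$, with the strategy or the accuracy parameter fixed.

## Properties of the landscape

Write $H(x)=\langle G,\phi(x)\rangle$, where $G$ is the standard Gaussian vector of all couplings. Let $D_x$ be the derivative of $\phi$ at $x$, so that $\nabla H(x)=D_x^{\mathsf T}G$. For $x,y\in\Delta^N$, put $s_i=\langle x_i,y_i\rangle$ and $q=q(x,y)=\langle x,y\rangle/N$. Then

$$\langle\phi(x),\phi(y)\rangle=\sum_pc_p^2N^{1-p}\sum_{i_1,\dots,i_p\ \rm distinct}s_{i_1}\cdots s_{i_p}.$$

The first derivatives of this expression in the $s_i$ are $\xi'(q)+O(1/N)$. The second derivatives vanish on the diagonal and equal $\xi''(q)/N+O(N^{-2})$ off it. Uniformly in $x,y$, we obtain

$$\langle\phi(x),\phi(y)\rangle=N\xi(q)+O(1),\qquad|\phi(x)|^2\le N\xi(1), \tag{S1}$$

$$D_y^{\mathsf T}\phi(x)=\xi'(q)\,x+O(N^{-1/2}), \tag{S2}$$

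$$D_x^{\mathsf T}D_y=\xi'(q)I+\xi''(q)\,yx^{\mathsf T}/N+O(1/N). \tag{S3}$$

The errors in (S2) and (S3) are in Euclidean and operator norm, respectively.

For $f=\langle v,\phi\rangle$ and $x\in\Delta^N$, the Cauchy–Schwarz inequality and $|x|\le\sqrt N$ give the Hilbert–Schmidt bounds

$$\|\nabla^rf(x)\|_{\rm HS}\le C|v|N^{(1-r)/2}. \tag{S4}$$

Finally, by the standard net argument, a Gaussian tensor of fixed order on $\mathbb R^{Nd}$ has injective norm $O(\sqrt N)$ in $L^2$. Hence

$$\sup_{\Delta^N}\Big(\frac{|H|}N+\frac{|\nabla H|}{\sqrt N}+\|\nabla^2H\|_{\rm op}\Big)\quad\text{is bounded in }L^2. \tag{S5}$$

## Detailed derivation for independent learners

We prove Theorem 1(ii). Fix a regular strategy.

Write $a\simeq b$ if $|a-b|/\sqrt N\to0$ in probability. Suppose the empirical law of the $|b_i|^2$ is uniformly integrable. Then $a\simeq b$ is preserved when a continuous map of at most linear growth is applied agent by agent. The hypothesis holds for finite sums of vectors with i.i.d. square-integrable components, which covers every use below.

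**1. An ideal iteration.** Let $\bar m^k$ be the policies obtained when (9) is replaced by

$$\bar y_i^k=(\lambda_kF(\bar m_i^k))^{1/2}\Big[\nabla_iH(\bar m^k)-\sum_{l<k}\Omega_{kl}\bar m_i^l\Big]+\eta_i^k, \tag{S6}$$

with independent standard Gaussians $\eta_i^k$. Put $\tau=1/(2T)$. In both (6) and (S6) we may represent the noise as

$$\eta^k=(\tau\lambda_kF)^{1/2}\eta'^k+(I-\tau\lambda_kF)^{1/2}\eta''^k,$$

where $F$ is evaluated at the current policy and $\eta',\eta''$ are independent standard Gaussians.

The cavity agent then sees the field only through $\tilde h^k=h^k+\sqrt\tau\,\eta'^k$. Its covariance matrix $\tilde\Xi_{kl}=\xi'(q_{kl})+\tau\delta_{kl}$ is invertible. Gaussian integration by parts, in $h$ and in $\eta'$, gives

$$E\langle m^k,\tilde h^j\rangle=\sum_{l<k}\chi_{kl}\tilde\Xi_{lj},\qquad J_k=\sum_{l<k}\chi_{kl}\,\xi'(q_{kl}). \tag{S7}$$

Likewise, the ideal iteration sees the couplings only through

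$$\gamma^k=\nabla H(\bar m^k)+\sqrt\tau\,\eta'^k=\tilde D_k^{\mathsf T}\tilde G,\qquad\tilde G=(G,\eta'^1,\eta'^2,\dots).$$

This defines $\tilde D_k$, and $\tilde D_j^{\mathsf T}\tilde D_l=D_{\bar m^j}^{\mathsf T}D_{\bar m^l}+\tau\delta_{jl}I$.

We construct by induction $N$ independent copies of the cavity process, with seeds $\omega_i$, noises $\eta_i''$ and fields $\tilde h_i$, such that

$$\gamma^l\simeq\tilde h^l+\sum_{j<l}\Omega_{lj}\bar m^j. \tag{S8}$$

Suppose (S8) holds for $l<k$. Then $\bar m^1,\dots,\bar m^k$ agree with the policies of the copies up to $\simeq$. Let $z=(z^l)_{l<k}$ solve $\sum_{l<k}\tilde\Xi_{jl}z^l=\tilde h^j$ for $j<k$. By the law of large numbers and (S7),

$$q(\bar m^j,\bar m^l)\to q_{jl}\quad(j,l\le k),\qquad q(\bar m^j,z^l)\to\chi_{jl}\quad(j\le k,\ l<k),$$

where $\chi_{jl}=0$ for $l\ge j$. Put $\tilde D=(\tilde D_1,\dots,\tilde D_{k-1})$. By (S3),

$$\tilde D_j^{\mathsf T}\tilde Dz\simeq\sum_{l<k}\tilde\Xi_{jl}z^l+\sum_{l<j}\Omega_{jl}\bar m^l\qquad(j\le k). \tag{S9}$$

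For $j<k$, the right side is $\simeq\gamma^j$. Let $P$ be the projection onto the range of $\tilde D$. Since $\tilde D^{\mathsf T}\tilde D\succeq\tau I$, we conclude that $P\tilde G\simeq\tilde Dz$.

Condition on the seeds, on $\eta''$ and on $\gamma^1,\dots,\gamma^{k-1}$. Each $\tilde D_l$ is determined before $\gamma^l$ is observed, so $P^\perp\tilde G$ is conditionally a standard Gaussian on the range of $P^\perp$. Thus $\tilde D_k^{\mathsf T}P^\perp\tilde G=A^{1/2}Z$, where $A=\tilde D_k^{\mathsf T}P^\perp\tilde D_k\succeq\tau I$ and $Z$ is a fresh standard Gaussian vector.

The matrix $A$ is a Schur complement of the Gram operator of $\tilde D_1,\dots,\tilde D_k$. That operator has bounded spectrum, bounded below by $\tau$. By (S3), it differs from $(\tilde\Xi_{jl})_{j,l\le k}\otimes I$ by $o_P(\sqrt N)$ in Hilbert–Schmidt norm. Therefore $A^{1/2}Z\simeq sZ$, where $s^2$ is the corresponding Schur complement of $\tilde\Xi$.

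Define $\tilde h^k=\sum_{l<k}\tilde\Xi_{kl}z^l+sZ$. This extends the copies with the correct law, and (S9) with $j=k$ gives (S8) for round $k$.

The same conditioning, with (S1), (S2) and (S7), gives

$$\frac{H(\bar m^k)}N=\frac1N\sum_{l<k}\langle\phi(\bar m^k),D_{\bar m^l}z^l\rangle+o_P(1)=J_k+o_P(1).$$

**2. Sampled gradients.** Round $k$ contains $n'\sim\lambda_k\nu\gg N$ episodes. Let $\widehat F$ be the empirical covariance of the joint actions in that round. Let $F$ be the block-diagonal matrix with blocks $F(m_i^k)$. Conditionally on the actions, the reward noise enters (5) as a Gaussian vector. So we can write

$$\widehat\nabla^k=\widehat{\operatorname{Cov}}\big(H(x),x\big)+\sqrt{\nu/n'}\;\widehat F^{1/2}\eta^k,$$

where $\eta^k$ is standard Gaussian and independent of the couplings, the past and those actions. We use the same $\eta^k$ in (S6).

Condition on the couplings and the past. Since $H$ is affine in each agent, $\operatorname{Cov}(H(x),x)=F\nabla H(m^k)$. The Efron–Stein inequality and (S5) give $\operatorname{Var}H(x)=O_P(N)$. Also $|x-m^k|^2\le4N$. Hence the empirical covariance of $H(x)$ and $x$ has mean square error $O_P(N^2/n')=o_P(N)$. In the same way, $E\|\widehat F-F\|_{\rm HS}^2=o(N)$.

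The Powers–Størmer inequality [26] bounds $\|\widehat F^{1/2}-F^{1/2}\|_{\rm HS}^2$ by the trace norm of $\widehat F-F$. This is at most $\sqrt{Nd}\,\|\widehat F-F\|_{\rm HS}=o_P(N)$. Therefore

$$\widehat\nabla^k\simeq F\nabla H(m^k)+\lambda_k^{-1/2}F^{1/2}\eta^k.$$

Regularity makes $F^{-1}$ bounded. Using (S5) and induction on $k$, we get $y^k\simeq\bar y^k$ and $m^k\simeq\bar m^k$. Thus $H(m^k)/N\to J_k$ in probability, and in $L^1$ by (S5). The score converges to $\sum_kw_kJ_k$, and Lemma 1(b) completes the proof of (ii). ∎

## Details of the bound for arbitrary learners

It remains to prove that $\limsup_N\sup\mathcal J_N\le V$. By fixing the seed, we may take a sequence of deterministic learners along which this upper limit is attained.

Fix a large integer $B$ and put $\delta=T/B<1$. Block $j$ consists of the episodes with $(j-1)\delta<u/\nu\le j\delta$, and its last episode is $n_j$. Constants $C$ do not depend on $\delta$.

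**1. Grouping the episodes.** Partition each block into at most $M$ cells so as to minimize the sum of the squared distances from the $x_u$ to their cell centroids. Break ties by a fixed rule. Let $\mathcal C(M)\in[0,T]$ be the total of these sums over all blocks, divided by $\nu N$.

Define $M_0=1$ and $M_{s+1}=M_s\lceil3\delta^{-3/2}\rceil^{BM_s+1}$. For some $s\le T/\delta^3$ we have $E[\mathcal C(M_s)-\mathcal C(M_{s+1})]\le\delta^3$. Passing to a subsequence, we may assume that $M=M_s$ does not depend on $N$.

Number the $L=BM$ cells block by block, and let $k(u)$ be the cell of episode $u$. Let $m^k\in\Delta^N$ be the centroid of cell $k$, or zero if the cell is empty. Put $m^{L+1}=x_{n+1}$. The centroids of a block are known by the end of that block.

Set $\Theta=\mathcal C(M_s)-\mathcal C(M_{s+1})+T\delta^3$. Then, simultaneously for all orthogonal projections $P$ of rank at most $L+1$,

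$$\frac1{\nu N}\sum_u\big|P(x_u-m^{k(u)})\big|^2\le\Theta,\qquad E\,\Theta\le C\delta^3. \tag{S10}$$

To see this, take a $\sqrt{\delta^3N}$-net of the ball of radius $\sqrt N$ in the range of $P$, with at most $(3\delta^{-3/2})^{L+1}$ points. Split each cell according to the net point nearest to $Px_u$. This leaves at most $M_{s+1}$ cells per block. The part of the cost along $P$ becomes at most $T\delta^3$, and the orthogonal part does not increase. Comparing with $\mathcal C(M_{s+1})$ gives (S10).

**2. Replacing episodes by centroids.** Put $\psi_u=\phi(x_u)/\sqrt\nu$, so that $R_u/\sigma=\langle G,\psi_u\rangle+\zeta_u$. After $u$ episodes the posterior of $G$ is Gaussian, with covariance

$$\Sigma_u=\Big(I+\sum_{s\le u}\psi_s\psi_s^{\mathsf T}\Big)^{-1}.$$

Let $g_u$ be the standardized error in predicting $R_u$ from the past. The $g_u$ are independent standard Gaussians and generate the same filtration as the rewards. The final posterior mean is

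$$\hat G=\sum_ug_uv_u,\qquad v_u=\frac{\Sigma_{u-1}\psi_u}{\sqrt{1+\langle\psi_u,\Sigma_{u-1}\psi_u\rangle}}.$$

The vectors $v_u$ are predictable, and

$$\sum_{s\le u}v_sv_s^{\mathsf T}=I-\Sigma_u\preceq I,\qquad\sum_u|v_u|^2\le\sum_u|\psi_u|^2\le CN. \tag{S11}$$

In particular $E|\hat G|^2\le CN$. We may replace $G$ by $\hat G$ in the score.

Consider $U=\nu^{-1}\sum_uw(u/\nu)[\phi(x_u)-\phi(m^{k(u)})]$. For $y\in\Delta^N$, use (S1), and apply (S10) to the projection onto $y$. This gives $|\langle U,\phi(y)\rangle|\le CN\sqrt\Theta+C$. Since $U$ is itself a combination of such vectors $\phi(y)$ with bounded total weight, $|U|^2\le CN\sqrt\Theta+C$. By the Cauchy–Schwarz inequality,

$$\mathcal J_N\le\frac1NE\sum_{k=1}^{L+1}W_k\langle\hat G,\phi(m^k)\rangle+C\delta^{3/4}+o(1). \tag{S12}$$

Here $W_k=\nu^{-1}\sum_{u:k(u)=k}w(u/\nu)$ and $W_{L+1}=w_*$, so $\sum_kW_k\le C$. From now on we round the $W_k$ down to multiples of $1/N$, which costs $o(1)$.

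**3. Revealing noisy centroids.** Let $S$ record the $W_k$, the cell sizes divided by $\nu$, and the overlaps $q(m^k,m^l)$, all rounded down to multiples of $1/N$. Its entropy is $O(\ln N)$. Put $\epsilon=\delta/(L+1)$ and

$$Y^k=m^k+Z^k/\sqrt\epsilon,$$

where the $Z^k$ are new independent standard Gaussian vectors. The mutual information between $g$ and $(S,Y)$ is at most $\delta N/2+O(\ln N)$.

Let $\mathcal G_u=\sigma(S,Y,g_1,\dots,g_u)$. The conditional law of $g_u$ given $\mathcal G_{u-1}$ has finite relative entropy with respect to $\mathcal N(0,1)$, so it has a density. Map it monotonically onto $\mathcal N(0,1)$, and let $\tilde g_u$ be the image of $g_u$. Then $\tilde g_u$ is independent of $\mathcal G_{u-1}$. The map is almost surely invertible, so $\mathcal G_u=\sigma(S,Y,\tilde g_1,\dots,\tilde g_u)$ up to null sets.

Talagrand's inequality [21] states that the mean square displacement of this map is at most twice the relative entropy. Summing over $u$ with the chain rule, we get

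$$\sum_uE(g_u-\tilde g_u)^2\le\delta N+O(\ln N). \tag{S13}$$

Let $H_u=\langle v_u,\phi\rangle$ and $b_u^k=\nabla H_u(Y^k)$. Define remainders $\varrho_u^k$ by

$$H_u(m^k)=\big[H_u(Y^k)-\langle b_u^k,Y^k\rangle\big]+\langle b_u^k,m^k\rangle+\varrho_u^k. \tag{S14}$$

Both the bracket and $b_u^k$ are $\mathcal G_{u-1}$-measurable. Expanding around $m^k$ gives

$$\varrho_u^k=\sum_{r\ge2}\frac{r-1}{r!}\,\epsilon^{-r/2}\big\langle\nabla^rH_u(m^k),(Z^k)^{\otimes r}\big\rangle.$$

Each monomial involves distinct agents, so $E[\varrho_u^k\mid g]=0$. The difference $b_u^k-\nabla H_u(m^k)$ also involves only derivatives of order at least two. By (S4) and (S11),

$$E\sum_u\Big[(\varrho_u^k)^2+\big|b_u^k-\nabla H_u(m^k)\big|^2\Big]=O(1). \tag{S15}$$

Now $\langle\hat G,\phi(m^k)\rangle=\sum_ug_uH_u(m^k)$. Since $W_k$ is a function of $g$, subtracting $\varrho_u^k$ from $H_u(m^k)$ does not change the expectation in (S12).

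Next, $\sum_uH_u(m^k)^2\le N\xi(1)$ by (S1) and (S11). By (S13) and (S15), replacing $g_u$ by $\tilde g_u$ therefore changes (S12) by at most $C\sqrt\delta+o(1)$. After this replacement, the bracket in (S14) contributes zero.

Let $i$ be an independent, uniformly chosen agent. We have shown that

$$\mathcal J_N\le E\sum_kW_k\Big\langle m_i^k,\sum_u\tilde g_ub_{u,i}^k\Big\rangle+C\sqrt\delta+o(1). \tag{S16}$$

**4. The information available about one agent.** Let $\lambda_k$ and $q_{kl}$ be the conditional means, given $\mathcal G_0$, of the size of cell $k$ divided by $\nu$ and of $q(m^k,m^l)$. They are within $1/N$ of these quantities. Put $\rho=N^{-1/4}$. On $(\mathbb R^d)^{L+1}$ define

$$\Xi=\big(\xi'(q_{kl})+\rho\,\delta_{kl}\big)\otimes I_d,\qquad\|c\|^2=\langle c,\Xi c\rangle.$$

Write $b_u=(b_{u,i}^k)_k$ and $Q_u=\sum_{s\le u}b_sb_s^{\mathsf T}$. Let $\Pi_j$ be block diagonal. Its $k$th block is $\lambda_kF(m_i^k)$ if cell $k$ belongs to the first $j$ time blocks, and zero otherwise.

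**Lemma 2.** *There is a deterministic $\kappa=C\delta$ such that, with probability at least $1-C\delta-o(1)$,*

$$Q_{n_j}\preceq\Xi-\Gamma_j\quad\text{for all }j,\qquad\text{where }\Gamma_j=\big((1+\kappa)\Xi^{-1}+\Pi_{j-1}\big)^{-1}. \tag{S17}$$

*Proof.* Let $P$ project onto the span of $m^1,\dots,m^{L+1}$. Let $\iota$ embed $\mathbb R^d$ as the coordinates of agent $i$. For $c,c'\in(\mathbb R^d)^{L+1}$, set

$$a=\sum_kD_{m^k}\,\iota c_k,\qquad a'=\sum_kD_{m^k}P^\perp\iota c_k'.$$

By (S11) and (S15),

$$\langle c,Q_{n_j}c\rangle\le\langle a,(I-\Sigma_{n_j})a\rangle+O_P(N^{-1/2})|c|^2.$$

All such errors are uniform in $c,c'$ and $j$. Moreover,

$$\langle a,(I-\Sigma_{n_j})a\rangle\le|a-a'|^2+\sum_{u\le n_j}\langle\psi_u,a'\rangle^2,$$

because the left side is the minimum of the right side over all vectors $a'$. This holds for every realization, so $P$ may depend on the future.

Averaging over $i$ gives $E\|P\iota\|_{\rm HS}^2\le(L+1)/N$. Hence (S3) yields

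$$|a-a'|^2\le\|c-c'\|^2-\rho|c-c'|^2+O_P(N^{-1/2})\big(|c|^2+|c'|^2\big).$$

We have $\rho\gg N^{-1/2}$ and $\rho|c'|^2\le\|c'\|^2$. The three displays therefore combine to give, with probability tending to one,

$$\langle c,Q_{n_j}c\rangle\le\|c-c'\|^2+\sum_{u\le n_j}\langle\psi_u,a'\rangle^2+\delta\|c'\|^2. \tag{S18}$$

To bound the sum, define $\varphi(x)=\sum_k\xi'(q(x,m^k))\,c_k'\in\mathbb R^d$, and note that $\varphi(x)=\varphi(Px)$. By (S2),

$$\sqrt\nu\,\langle\psi_u,a'\rangle=\big\langle(P^\perp x_u)_i,\varphi(Px_u)\big\rangle+o(1)\|c'\|.$$

The kernel $\xi'(q(x,y))$ is an inner product of weighted tensor powers of $x/\sqrt N$ and $y/\sqrt N$. In this representation, the coefficients of $\varphi$ have norm at most $\|c'\|$ for large $N$. On the ball of radius $\sqrt N$ we thus have

$$|\varphi(x)|\le C\|c'\|,\qquad|\varphi(x)-\varphi(x')|\le C\|c'\|\,|x-x'|/\sqrt N,$$

with $C$ independent of $L$. Also $\varphi(m^k)=(\Xi c')_k+o(1)\|c'\|$ and $|(\Xi c')_k|\le C\|c'\|$.

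Put $r_u=Px_u-m^{k(u)}$, so that $P^\perp x_u=x_u-m^{k(u)}-r_u$. It follows that

$$\Big|\sqrt\nu\,\langle\psi_u,a'\rangle-\big\langle x_{u,i}-m_i^{k(u)},(\Xi c')_{k(u)}\big\rangle\Big|\le C\|c'\|\Big(|r_{u,i}|+\frac{|r_u|}{\sqrt N}+o(1)\Big).$$

By (S10) and Markov's inequality, $\nu^{-1}\sum_u(|r_{u,i}|^2+|r_u|^2/N)\le\delta^2$ with probability at least $1-C\delta$.

A distribution on the vertices of a simplex is determined by its mean. So the empirical covariance of $x_{u,i}$ over cell $k$ is exactly $F(m_i^k)$, however the learner chose its actions. On the event above, for large $N$,

$$\sum_{u\le n_j}\langle\psi_u,a'\rangle^2\le\langle\Xi c',\Pi_j\Xi c'\rangle+C\delta\|c'\|^2.$$

Block $j$ has duration at most $2\delta$, so replacing $\Pi_j$ by $\Pi_{j-1}$ costs another $C\delta\|c'\|^2$. With $z=\Xi c'$ and a suitable $\kappa=C\delta$, (S18) becomes

$$\langle c,Q_{n_j}c\rangle\le\langle c,\Xi c\rangle-2\langle c,z\rangle+\langle z,\Gamma_j^{-1}z\rangle.$$

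Choosing $z=\Gamma_jc$ proves the lemma. ∎

Consider the first $u$ at which $Q_u\preceq\Xi-\Gamma_j$ fails, where $j$ is the block of $u$. Set $b_s=0$ for all $s\ge u$. This modification is predictable, because $\Gamma_j$ depends only on $i$, $\mathcal G_0$ and earlier blocks. The matrices $\Gamma_j$ decrease with $j$, so the modified sequence always satisfies (S17).

By (S3), (S11) and (S15), $E\sum_kW_k\sum_u|b_{u,i}^k|^2\le C$. The modification occurs with probability at most $C\delta+o(1)$. By the Cauchy–Schwarz inequality, it changes (S16) by at most $C\sqrt\delta+o(1)$. We keep the notation $b_u$ and $Q_u$ for the modified sequence.

**5. One agent simulates the learner.** Fix a value of $(S,Y)$. Then $\lambda_k$, $q_{kl}$, $W_k$ and $\Xi$ are deterministic. The vector $b_u$ is a function of $(i,\tilde g_1,\dots,\tilde g_{u-1})$. The centroids of block $j$ are functions of $\tilde g_1,\dots,\tilde g_{n_j}$.

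We construct a strategy with durations $\lambda_k$ and run it in a field $h\sim\mathcal N(0,\Xi)$. From its seed, the agent draws a uniform index $i$, an independent copy $h'$ of the field, and auxiliary standard Gaussians. Put

$$\mathsf h=\frac{h+\sqrt\kappa\,h'}{\sqrt{1+\kappa}}\sim\mathcal N(0,\Xi).$$

Whenever it receives a signal $y^k$, the agent simulates the corresponding signal $y'^k$ of $h'$ with fresh noise. It keeps only $(y^k+\sqrt\kappa\,y'^k)/\sqrt{1+\kappa}$, which is a signal of the form (6) for $\mathsf h$.

Given $h'$, the covariance of $\mathsf h$ is $\Xi/(1+\kappa)$. Suppose the agent has played the policies $m_i^k$ of the blocks before $j$. Its posterior for $\mathsf h$ is then $\mathcal N(\mu_j,\Gamma_j)$, with a mean $\mu_j$ that it can compute.

Before playing block $j$, the agent generates the variables $\tilde g_u$ of that block one at a time. It maintains the following property. Given $i,\tilde g_1,\dots,\tilde g_{u-1}$,

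$$r=\mu_j-\sum_{s<u}\tilde g_sb_s\quad\text{has law }\mathcal N(0,A),\qquad A=\Xi-\Gamma_j-Q_{u-1}. \tag{S19}$$

This holds for $u=1$. By (S17), $b_ub_u^{\mathsf T}\preceq A$. With $A^+$ the pseudoinverse and $\zeta_u'$ a fresh standard Gaussian, set

$$\tilde g_u=\langle b_u,A^+r\rangle+\sqrt{1-\langle b_u,A^+b_u\rangle}\;\zeta_u'.$$

Conditionally, $\tilde g_u$ is standard Gaussian and has covariance $b_u$ with $r$. So $r-\tilde g_ub_u$ is independent of $\tilde g_u$ and has covariance $A-b_ub_u^{\mathsf T}$. This preserves (S19) within the block.

Having generated the whole block, the agent computes its centroids and plays the policies $m_i^k$ for the durations $\lambda_k$. Given everything it has retained, $\mu_{j+1}-\mu_j$ is a centered Gaussian with covariance $\Gamma_j-\Gamma_{j+1}$. This covariance depends only on $i$ and the generated variables, so (S19) holds at the start of the next block. At the end, the agent outputs $m_i^{L+1}$.

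The generated sequence $(i,\tilde g)$ has the same law as the original one given $(S,Y)$. Hence the overlaps of the strategy are exactly $q_{kl}$. Moreover, $\mathsf h-\mu_B$ has mean zero given the information used to generate $\tilde g$. Together with (S19), taken after the last step, this gives

$$E[\mathsf h\mid i,\tilde g]=\sum_u\tilde g_ub_u.$$

Since $E|\mathsf h^k-h^k|\le C\sqrt\delta$, the returns of the strategy satisfy

$$\Big|E\langle m_i^k,h^k\rangle-E\Big[\Big\langle m_i^k,\sum_u\tilde g_ub_{u,i}^k\Big\rangle\,\Big|\,S,Y\Big]\Big|\le C\sqrt\delta.$$

The field covariance differs from $\xi'(q_{kl})$ only by $\rho\to0$. By Lemma 1(a), passing to the self-consistent field changes these returns by $o(1)$, uniformly in $(S,Y)$. An idle round with $m=0$ fills the remaining time $T-n/\nu$.

Finally, round $k$ lies in the same time block as cell $k$, up to $1/\nu$. Thus $\sum_k|W_k-w_k|\le T\operatorname{osc}_w(2\delta)+o(1)$, where $\operatorname{osc}_w$ is the modulus of continuity of $w$. All self-consistent returns are bounded by $\sqrt{d\,\xi'(1)}$, and the strategy has value at most $V$. Averaging over $(S,Y)$ in (S16), we obtain

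$$\limsup_{N\to\infty}\mathcal J_N\le V+C\sqrt\delta+C\operatorname{osc}_w(2\delta).$$

Letting $\delta\to0$ proves the upper bound. Together with part (ii), this proves Theorem 1(i). ∎
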